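# The Price of Walking: How Close Can a Random Walk Come to Optimal Importance Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random walk learning, a model travels along the edges of a graph and is updated at every node it visits. Ayache, Dassari and El Rouayheb propose steering the walk toward the node distribution that minimizes the variance of independent gradient samples. A walk, however, produces dependent samples. We ask by what factor the variance of the best transition matrix, chosen with full knowledge of the data, must exceed this minimum.

We determine the worst-case factor, up to logarithms, over graphs with $N$ nodes and vertex connectivity at least $\kappa\ge2$. If no node carries more than a fraction $\theta$ of the total importance, it is $1+N/\kappa^2+\theta N/\kappa$. For reversible walks, which include the Metropolis–Hastings and node-weight designs, it is $\Theta(N^2/\kappa^2)$. Dropping reversibility gains only a constant on the worst connected graph, but it lowers $N^2$ to $N$ on 2-connected graphs. For balanced data, connectivity about $\sqrt N$ is the threshold that guarantees a memoryless walk comparable to independent sampling. We also determine the trade-off with routing memory.

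## I. Introduction

### A. Overview and Motivation

Random walk stochastic gradient descent (SGD) trains a model on data held by the nodes of a network, using only links between neighbors. When the data are heterogeneous, the transition probabilities can strongly affect its accuracy.

**Sampling vs. Walking.** If nodes could be sampled independently, the best distribution would be proportional to the root mean square of the local gradients [2]. Ayache, Dassari and El Rouayheb [1] take this distribution as their target. They use a sleeping bandit to compete with the best transition probabilities under full information. This leaves open how good those probabilities are. Consecutive nodes of a walk are neighbors, so their gradient errors can accumulate even when every node has the desired frequency. We call the resulting loss in variance the *price of walking*.

**The Role of Connectivity.** A walk can avoid diffusing back and forth by circulating in one direction. On a Hamiltonian cycle this is easy. In a general graph the walk has to branch, and it forgets its route whenever two branches meet. We show that vertex connectivity controls the worst-case cost of this forgetting.

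### B. Contribution

- We prove that the price is $\Omega(1+N/\kappa^2+\theta N/\kappa)$. The bound covers all irreducible transition matrices, with any stationary distribution. It extends to adaptive walks that settle sufficiently fast.
- We construct a memoryless walk that matches this bound within $O(\log^7N)$ on every $\kappa$-connected graph with $\kappa\ge2$. It uses only the graph and the scalar importance scores of [1].
- On every 2-connected graph we obtain price at most $N$, along with a finite-time guarantee for convex losses that has no mixing term.
- We show that letting the model carry one of $s$ routing labels divides both nonconstant terms by $s$.

| Graphs and data | Reversible walks | All walks |
|---|---|---|
| Connected | $\Theta(N^2)$ | $\Theta(N^2)$ |
| 2-connected | $\Theta(N^2)$ | $\Theta(N)$ |
| $\kappa$-connected, $\theta\le1/\kappa$ | $\Theta(N^2/\kappa^2)$ | $\tilde\Theta(1+N/\kappa^2)$ |
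| $\kappa$-connected, arbitrary data | $\Theta(N^2/\kappa^2)$ | $\tilde\Theta(N/\kappa)$ |

*Table I: Worst-case price of walking. Here $\kappa\ge2$, and $\tilde\Theta$ hides powers of $\log N$.*

### C. Prior Work

**Random Walk Learning.** The bounds of [3], [4] treat the chain as given and depend on its mixing or hitting time. Hu, Doshi and Eun [5] show that asymptotic variance determines the limiting error of SGD. Liu, Dwyer and El Rouayheb [6] show that weighted Metropolis–Hastings walks can be trapped at important nodes. Self-repellent walks [7] reduce variance using visit counts, and so lie outside the class studied here.

**Reversible Chains.** Optimizing a chain on a graph was studied by Boyd, Diaconis and Xiao [8]. For any positive distribution $p$, Olesker-Taylor and Zanetti [9] construct a chain with stationary distribution at least $p/2$ and relaxation time $O(\mathrm{diam}^2)$. This gives price $O(N^2/\kappa^2)$, the best earlier bound we know in terms of $N$ and $\kappa$. Variance-optimal reversible dynamics are studied in [10] for diffusions and in [11] through conductances and currents. Our Lemma 7 is close in spirit to these works and serves as a baseline. The main new results concern unrestricted chains.

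**Non-Reversible Chains.** Hamiltonian cycles, when they exist, minimize average hitting times [12], [13]. Lifting accelerates a chain by enlarging its state space [14], [15]. Our construction needs neither a Hamiltonian cycle nor additional states.

**Borrowed Tools.** The upper bounds use $st$-numberings [16], disjoint connected dominating sets [17], proportional fairness [18] and greedy spanners [19]. We also merge paths one short connection at a time, as in [20]. The lower bounds are variance analogues of Chvátal's toughness obstruction to Hamiltonicity [21] and of the Aldous–Shepp bound on the variability of passage times [22].

### D. Organization

Section II gives the model and Section III defines the price of walking. Section IV states the algorithm and the theorems. Section V outlines the proofs, which are given in full in the Appendix.

## II. Setup

### A. Network Model

The graph $\mathcal G$ is undirected and connected, has node set $[N]$ with $N\ge2$, and has a loop at every node. It is *$\kappa$-connected* if $N>\kappa$ and deleting fewer than $\kappa$ nodes leaves it connected.

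A *walk* is an irreducible transition matrix $P$ supported on the edges and loops. Its stationary distribution is $\pi$ and its trajectory is $i_0,i_1,\dots$. It is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$. The rule of [1] picks a neighbor $j$ with probability proportional to a weight $q(j)$. Each such matrix is reversible, with edge weights $q(i)q(j)$.

### B. Data Model and Learning Objective

Let $\xi_i$ be a uniform sample from the finite dataset of node $i$. The objective is $F(w)=\frac1N\sum_i\mathbb E F_i(w;\xi_i)$ on a compact convex set $\mathcal W\subset\mathbb R^d$, with an interior minimizer $w^*$. Put

$$Z_i=\tfrac1N\nabla F_i(w^*;\xi_i),\qquad b_i=\mathbb EZ_i,\qquad \sigma_i^2=\mathbb E\|Z_i-b_i\|^2.$$

Then $\sum_ib_i=0$. We specify examples by giving the $Z_i$. They are realized by the loss $\frac12\|w-\xi\|^2$ with $\xi_i=-NZ_i$ and $w^*=0$.

### C. Data Heterogeneity

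**Definition 1.** The *importance* of node $i$ is $a_i=(\mathbb E\|Z_i\|^2)^{1/2}$. Let $A=\sum_ia_i$, and assume $A>0$. For $\theta\in[1/N,1]$, the data are *$\theta$-balanced* if $a_i\le\theta A$ for all $i$.

### D. Model Update

With a fresh sample $\xi^{(k)}$ from node $i_k$, the importance-weighted update is

$$w^{(k+1)}=\Pi_{\mathcal W}\Big(w^{(k)}-\frac{\gamma^{(k)}}{N\pi_{i_k}}\nabla F_{i_k}(w^{(k)};\xi^{(k)})\Big).\tag{1}$$

## III. Node Sampling Strategy

Let $Z^{(k)}$ be the copy of $Z_{i_k}$ sampled at step $k$. The variance of a walk is

$$\mathcal V(P)=\lim_{T\to\infty}\frac1T\,\mathbb E\Big\|\sum_{k=1}^T\frac{Z^{(k)}}{\pi_{i_k}}\Big\|^2.\tag{2}$$

This is the leading error constant of SGD. For the quadratic loss and $\gamma^{(k)}=k^{-\alpha}$ with $\frac12<\alpha<1$, let $\bar w^{(T)}$ be the average iterate. Then $\sqrt T(\bar w^{(T)}-w^*)$ converges to a centered Gaussian whose covariance has trace $\mathcal V(P)$ [5, Lemma 3.1].

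Independent sampling from $p$ has variance $\sum_ia_i^2/p_i$. The minimizer is $p_i^*=a_i/A$, which is the target of [1]. The minimum per step is $C^*=A^2$.

**Definition 2.** The *price of walking* is

$$\rho(N,\kappa,\theta)=\sup_{\mathcal G,\ \mathrm{data}}\ \inf_P\ \frac{\mathcal V(P)}{C^*}.$$

The supremum is over $\kappa$-connected graphs on $N$ nodes and $\theta$-balanced data of any dimension. Restricting $P$ to reversible walks defines $\rho_{\rm rev}$.

The walk is chosen after the data, so lower bounds on $\rho$ hold under full information.

## IV. Main Results

### A. Algorithm

A *lane* is an acyclically oriented subgraph of $\mathcal G$ with an entry and an exit, in which every node lies on a directed path from the entry to the exit. These paths are its *routes*. Its *depth* is the largest number of nodes on a route. A path or a single node is a lane, and the reversal of a lane is a lane.

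A *ring* is a cyclic sequence of node-disjoint lanes in which each exit is adjacent to the next entry. In addition, every node outside the lanes is *attached* to one adjacent lane node. Given positive node weights $\mu$, the *load* $\bar\mu_u$ of a lane node $u$ is the total weight of $u$ and the nodes attached to it.

**Algorithm 1 (Lane Walk).** *Input:* a ring and weights $\mu$.

1. In each lane, choose a distribution over routes that maximizes $\sum_u\bar\mu_u\log p_u$, where $p_u$ is the probability that the route contains $u$. Let $x_{uv}$ be the probability that it uses the arc $uv$.
2. To *advance* from $u$, follow the arc $uv$ with probability $x_{uv}/p_u$. To advance from an exit, move to the next entry.
3. At a lane node $u$, advance with probability $1/2$. Otherwise choose $v$ among $u$ and its attached nodes with probability $\mu_v/\bar\mu_u$, and move to $v$.
4. At an attached node, return to its lane node.

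Every transition depends only on the current node. The model is updated by (1) at every step.

### B. Convergence Guarantees

**Theorem 1.** *Let $N>\kappa\ge1$ and $\theta\in[1/N,1]$.*

*(a) There are absolute constants $c,C>0$ such that, for $\kappa\ge2$,*

$$c\,\Phi\le\rho(N,\kappa,\theta)\le C\,\Phi\log^7N,\qquad \Phi=1+\frac N{\kappa^2}+\frac{\theta N}{\kappa}.$$

*(b) For every $\kappa$, we have $\big(\frac{N}{5\kappa}\big)^2\le\rho_{\rm rev}(N,\kappa,\theta)\le\big(\frac{5N}\kappa\big)^2$.*

*(c) For $\kappa=1$, the bounds in (b) also hold for $\rho$.*

For example, take equal importances and $\kappa\approx\sqrt N$. Every such graph has a walk within a polylogarithmic factor of $C^*$. Yet on some of these instances, every reversible walk loses a factor of order $N$.

For fixed $\kappa\ge2$, the next theorem removes the logarithms.

**Theorem 2.** *Let $\mathcal G$ be 2-connected.*

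*(a) For all data, $\inf_P\mathcal V(P)\le NC^*$.*

*(b) Suppose each $F_i(\cdot\,;\xi)$ is convex with gradients bounded by $D_i>0$, and $\|w^{(0)}-w^*\|\le R$. For every $T\ge N$, there are a walk, a starting node and a constant step size for which $T$ steps of (1) yield an average $\hat w$ of iterates with*

$$\mathbb EF(\hat w)-F(w^*)\le\frac{R\bar D}{\sqrt{\lfloor T/N\rfloor}},\qquad \bar D=\frac1N\sum_iD_i.$$

### C. Memory and Adaptation

A *walk with $s$ labels* is an irreducible chain on a subset of $[N]\times[s]$ whose first coordinate moves along edges or loops. In (2), it may replace $1/\pi_i$ by any weights $\omega(i,l)\ge0$ that satisfy $\sum_l\pi(i,l)\omega(i,l)=1$ for every $i$.

**Theorem 3.** *If $s\kappa\ge2$, the price for walks with $s$ labels satisfies the bounds of Theorem 1(a), with $\log(sN)$ in place of $\log N$ and*

$$\Phi=1+\frac1s\Big(\frac N{\kappa^2}+\frac{\theta N}\kappa\Big).$$

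*With two labels, the price on every connected graph is at most $2N$.*

Next, let step $k$ use a matrix $P^{(k)}$ chosen from the past by any rule. As in [1], put $p^{(k)}=p^{(0)}P^{(1)}\cdots P^{(k)}$, where $p^{(0)}$ is the law of $i_0$.

**Proposition 4.** *Let $P$ be a fixed aperiodic walk. Suppose that, almost surely, $P^{(k)}\to P$ and $\sum_{k\le T}\|P^{(k+1)}-P^{(k)}\|=o(\sqrt T)$. Then $T^{-1/2}\sum_{k=1}^TZ^{(k)}/p^{(k)}(i_k)$ converges in law to a centered Gaussian whose covariance has trace $\mathcal V(P)$.*

Such a rule inherits our lower bounds through its limit. If its matrices are reversible, so is the limit, and Theorem 1(b) applies. We do not claim that the particular bandit update of [1] meets these hypotheses. Methods that keep adapting more strongly, or that store past gradients, are not covered.

## V. Proof Outline

The lower bound in Theorem 1(a) comes from two obstructions. The first is that a small separator cannot record which of many regions should be visited next.

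**Lemma 5 (Separator).** *Let $1\le|S|\le d$. Let $B_1,\dots,B_d$ lie in distinct components of $\mathcal G-S$, at distance at least $\ell$ from $S$. Suppose $b_i=\beta_i(e_c-\mathbf 1/d)$ for $i\in B_c$, where $\beta_i\ge0$ and $\sum_{i\in B_c}\beta_i=\beta>0$. Suppose $b_i=0$ elsewhere. Then every walk has*

$$\mathcal V(P)\ge2\ell\beta^2(d-|S|)^2.$$

The second is that noisy nodes need repeated sampling, while a few nodes cannot time a long stay accurately.

**Lemma 6 (Two Ends).** *Let $B_+$ and $B_-$ have at most $m$ nodes each and be at distance $\Delta\ge1$. Suppose the data are scalar and vanish outside $B_+\cup B_-$, with $\sigma_i=|b_i|$ and $\sum_{i\in B_\pm}b_i=\pm\frac12$. Then every walk has $\mathcal V(P)\ge\Delta/m$.*

Reversible walks are governed by the cost of transporting the mean gradients until they cancel:

$$W=\min_\phi\sum_{\{i,j\}}\|\phi_{ij}\|=\max_\psi\sum_i\langle b_i,\psi_i\rangle.$$

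The minimum is over edge flows $\phi_{ij}=-\phi_{ji}\in\mathbb R^d$ with $\sum_j\phi_{ij}=b_i$. The maximum is over potentials with $\|\psi_i-\psi_j\|\le1$ on edges. The two agree by finite-dimensional norm duality.

**Lemma 7 (Transport).** *For every graph and all data,*

$$2W-A\le\inf_{P\ \mathrm{reversible}}\sqrt{\mathcal V(P)}\le2W+A.$$

For the upper bounds, Step 1 of Algorithm 1 controls the total importance weight along every route.

**Lemma 8 (Fair Routing).** *Advancing through a lane $U$ from its entry visits each $u\in U$ with probability $p_u>0$. Every route $\Gamma$ satisfies $\sum_{u\in\Gamma}\bar\mu_u/p_u\le\bar\mu(U)$.*

A 2-connected graph can be made into a single lane, which gives Theorem 2. Higher connectivity allows many short lanes, whose errors are independent. We find them in *connected dominating sets* (CDSs). These are sets that induce a connected subgraph and contain a neighbor of every outside node.

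**Lemma 9 (Short Lane).** *Let $Q_1,Q_2$ be disjoint CDSs with at most $z$ nodes each. For every integer $m\ge1$ and nonzero measure $\nu$ on $[N]$, there is a lane in $Q_1\cup Q_2$ of depth $O((1+z/m)\log 2m)$ such that the nodes in or adjacent to it have measure at least $\nu([N])/(4m)$.*

**Lemma 10 (Ring).** *Suppose $\mathcal G$ has $q$ disjoint CDSs. Let $m$ be an integer with $1\le m\le q/(30\ln 2N)$, and let $\mu$ be a probability vector with $1/(2N)\le\mu_i\le1/m$. Then there is a ring in which every lane has load at most $2/m$ and the depths sum to $O((m+N/q)\log^2N)$.*

One trip around this ring has relative variance $O(1/m)$. Multiplying by the expected length of the trip gives the upper bound in Theorem 1(a).

## Appendix

### A. Variance Identities

Fix a walk and put $f_i=b_i/\pi_i$. Since $\sum_i\pi_if_i=0$, the equation $h-Ph=f$ has a solution. The process

$$M_k=h(i_k)-h(i_0)+\sum_{l<k}f(i_l)$$

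is a martingale with increments $h(i_{l+1})-(Ph)(i_l)$. Given the trajectory, the sampling errors are independent and centered. Therefore

$$\mathcal V(P)=\mathcal V_0+\sum_i\frac{\sigma_i^2}{\pi_i},\qquad \mathcal V_0=\sum_{i,j}\pi_iP_{ij}\|h_j-(Ph)_i\|^2.\tag{3}$$

For a nonempty set $S$, let $\tau=\min\{k\ge1:i_k\in S\}$ and write $\mathbb E_S=\sum_{x\in S}\pi_x\mathbb E_x$. Kac's formula states that $\mathbb E_S\sum_{l<\tau}\varphi(i_l)=\sum_i\pi_i\varphi(i)$ for every $\varphi$. Together with the orthogonality of martingale increments, it gives

$$\mathbb E_S\tau=1,\qquad\mathbb E_S\|M_\tau\|^2=\mathcal V_0.\tag{4}$$

A *round* starts at a fixed node and ends at a stopping time $\tau\ge1$ of the trajectory, with $i_\tau=i_0$ and finite mean $L$. The expected number of visits to $i$ before time $\tau$ is $n_i=L\pi_i$ [25, Ch. 2]. The same orthogonality gives $\mathbb E\|\sum_{l<\tau}Z^{(l)}/\pi_{i_l}\|^2=L\mathcal V(P)$, so

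$$\mathcal V(P)=L\,\mathbb E\Big\|\sum_{l<\tau}\frac{Z^{(l)}}{n_{i_l}}\Big\|^2.\tag{5}$$

The sum in (5) has mean $\sum_ib_i=0$.

### B. Proof of Lemma 5

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the vectors orthogonal to $\mathbf1$ and to all $h_x-h_y$ with $x,y\in S$. Then $\operatorname{tr}\Pi\ge d-|S|$ and $0\le\Pi_{cc}\le1$.

For an excursion from $S$, put

$$Y_c=\sum_{l<\tau:\ i_l\in B_c}\frac{\beta_{i_l}}{\pi_{i_l}}.$$

By the choice of $\Pi$, we have $\Pi M_\tau=\sum_cY_c\Pi e_c$. An excursion enters at most one component of $\mathcal G-S$, so at most one $Y_c$ is nonzero. Hence $\|M_\tau\|^2\ge\sum_c\Pi_{cc}Y_c^2$.

Let $\alpha_c=\mathbb E_S\mathbf1\{Y_c>0\}$. Kac's formula gives $\mathbb E_SY_c=\beta$, so Cauchy–Schwarz gives $\mathbb E_SY_c^2\ge\beta^2/\alpha_c$. An excursion that reaches some $B_c$ lasts at least $2\ell$ steps, so $2\ell\sum_c\alpha_c\le1$ by (4). Using (4) and Cauchy–Schwarz again,

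$$\mathcal V_0\ge\beta^2\sum_c\frac{\Pi_{cc}}{\alpha_c}\ge2\ell\beta^2\Big(\sum_c\sqrt{\Pi_{cc}}\Big)^2\ge2\ell\beta^2(d-|S|)^2.\qquad\blacksquare$$

### C. Proof of Lemma 6

Take $S=B_+\cup B_-$. From $x\in S$ we have $M_\tau=h(i_\tau)-h_x+f_x$, and this has mean zero. Since $\pi_xf_x^2=\sigma_x^2/\pi_x$, equations (3) and (4) give

$$\mathcal V(P)=\mathbb E_S\big(h(i_\tau)-h(i_0)\big)^2,\qquad \pi_x\mathbb E_x[h_x-h(i_\tau)]=b_x.$$

Let $y_0,y_1,\dots$ be the successive visits to $S$. Split them into maximal runs within $B_+$ or within $B_-$. Let $T\to\infty$ along the times at which a new run starts, and sum over the transitions completed by time $T$. By the ergodic theorem, almost surely,

$$\frac1T\sum_l\big(h(y_l)-h(y_{l+1})\big)^2\to\mathcal V(P),\qquad \frac1T\sum_{l:\,y_l\in B_\pm}\big(h(y_l)-h(y_{l+1})\big)\to\pm\frac12.$$

Let $\delta_r$ be the change in $h$ from the start of run $r$ to the start of the next run. The second limit gives $\sum_r|\delta_r|\ge(1-o(1))T$.

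Consider run $r$ followed by the first node of the next run, and erase its loops. At most $m$ of its transitions remain, and their increments still sum to $\delta_r$. The squared increments of this run therefore sum to at least $\delta_r^2/m$.

At most $T/\Delta$ runs are completed by time $T$. Thus

$$\frac1T\sum_r\frac{\delta_r^2}m\ge\frac{\Delta}{mT^2}\Big(\sum_r|\delta_r|\Big)^2\ge(1-o(1))\frac\Delta m.\qquad\blacksquare$$

### D. Proof of Lemma 7

**Lower bound.** Let $P$ be reversible, let $i_0\sim\pi$, and let $\psi$ attain $W$. Since $P$ is self-adjoint in $L^2(\pi)$,

$$\begin{aligned}\mathbb E\big\langle h(i_1)-Ph(i_0),\,\psi(i_1)-\psi(i_0)\big\rangle&=\langle h,\psi\rangle_\pi-\langle Ph,P\psi\rangle_\pi\\&=\langle(I-P)h,(I+P)\psi\rangle_\pi\\&=2W+\sum_i\langle b_i,(P\psi-\psi)_i\rangle.\end{aligned}$$

The left side is at most $\sqrt{\mathcal V_0}$ by Cauchy–Schwarz. The right side is at least $2W-A$, because $\|(P\psi-\psi)_i\|\le1$ and $\|b_i\|\le a_i$.

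**Upper bound.** Let $\phi$ attain $W$. Put $c_{ij}=\|\phi_{ij}\|+\varepsilon$ on edges with $i\ne j$, put $c_{ii}=\sigma_i$, and let $\Lambda=\sum_{i,j}c_{ij}$. Define a reversible walk by $\pi_iP_{ij}=c_{ij}/\Lambda$.

The quantity $\mathcal E=\sum_{i,j}\pi_iP_{ij}\|h_i-h_j\|^2$ is at least $\mathcal V_0$. By Cauchy–Schwarz,

$$\mathcal E=2\sum_i\langle b_i,h_i\rangle=\sum_{i,j}\langle\phi_{ij},h_i-h_j\rangle\le\sqrt{2W\Lambda\,\mathcal E}.$$

Hence $\mathcal V_0\le2W\Lambda$. Also $\pi_i\ge\sigma_i/\Lambda$, so (3) gives $\mathcal V(P)\le\Lambda(2W+\sum_i\sigma_i)\le\Lambda^2$. As $\varepsilon\to0$, we have $\Lambda\to2W+\sum_i\sigma_i\le2W+A$. ∎

### E. Proof of Lemma 8 and Theorem 2

**Lemma 8.** The vector $p$ maximizes $\sum_u\bar\mu_u\log p_u$ over the convex hull of the indicator vectors of routes. Every node lies on a route, so $p>0$. The derivative toward the indicator of $\Gamma$ is nonpositive. This says exactly that

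$$\sum_{u\in\Gamma}\frac{\bar\mu_u}{p_u}-\sum_{u\in U}\bar\mu_u\le0.$$

We have $\sum_vx_{uv}=p_u$ except at the exit, and $\sum_ux_{uv}=p_v$ except at the entry. Induction in topological order shows that advancing visits $v$ with probability $p_v$. ∎

**Theorem 2(a).** A 2-connected graph has an $st$-numbering [16]. This is an ordering of the nodes in which the first and last are adjacent, and every other node has both an earlier and a later neighbor. Orienting the edges forward makes $[N]$ a single lane, which is a ring by itself.

Take $\mu_i=a_i+\varepsilon$ and advance at every step. A round is one route $\Gamma$, so $L\le N$ and $n_i=p_i$. Minkowski's inequality, conditional on $\Gamma$, and Lemma 8 turn (5) into

$$\mathcal V(P)\le N\,\mathbb E\Big(\sum_{i\in\Gamma}\frac{a_i}{p_i}\Big)^2\le N(A+N\varepsilon)^2.$$

Let $\varepsilon\to0$.

**Theorem 2(b).** Use the same lane with $\mu_i=D_i/N$. Start at its entry and take $\gamma=\eta/L$, so that the gradient at $i$ is multiplied by $\eta/(Np_i)$. We follow the incremental argument of [23].

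Suppose a round starts at model $u$, visits $v_1,v_2,\dots$, and ends at model $u'$. Put $\lambda_j=\mu_{v_j}/p_{v_j}$, so that $\sum_j\lambda_j\le\bar D$ by Lemma 8. Before step $j$, the model is within $\eta\sum_{l<j}\lambda_l$ of $u$. Convexity, the gradient bounds and nonexpansiveness of the projection give

$$\|u'-w^*\|^2\le\|u-w^*\|^2-2\eta\sum_j\frac{F_{v_j}(u;\xi^{(j)})-F_{v_j}(w^*;\xi^{(j)})}{Np_{v_j}}+\eta^2\Big(\sum_j\lambda_j\Big)^2.$$

The round is independent of $u$, so the middle sum has conditional mean $F(u)-F(w^*)$. Let $\hat w$ be the average of the starting models of the first $K=\lfloor T/N\rfloor$ rounds. Telescoping bounds its expected error by $R^2/(2\eta K)+\eta\bar D^2/2$. Take $\eta=R/(\bar D\sqrt K)$. ∎

### F. Proof of Lemma 9

**Cutting into pieces.** Put $r=\lceil z/m\rceil$. In the graph induced by $Q_1$, choose a maximal set of centers at pairwise distance more than $2r$. If there are several centers, their balls of radius $r$ are disjoint and each has more than $r$ nodes. So there are at most $m$ centers.

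Assign each node of $Q_1$ to its nearest center, breaking ties by a fixed order. Each resulting *piece* contains a shortest path from each of its nodes to its center. Any two of its nodes are therefore joined inside it by a path with at most $4r+1$ nodes. Partition $Q_2$ in the same way.

**Sparsifying.** Form a bipartite graph on the pieces, joining a piece of $Q_1$ to a piece of $Q_2$ if an edge of $\mathcal G$ joins them. Let $t=\lceil\log_22m\rceil$. Let $\mathcal H$ be an edge-maximal spanning subgraph with no cycle of length at most $2t$.

The graph $\mathcal H$ has fewer than $4m$ edges. Otherwise, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. A ball of radius $t$ in that subgraph would have more than $2^t\ge2m$ vertices, which is impossible.

**Choosing an edge.** For each $v\in[N]$, choose $x_v\in Q_1$ equal or adjacent to $v$, and $y_v\in Q_2$ adjacent to $x_v$. By maximality, the pieces of $x_v$ and $y_v$ are joined in $\mathcal H$ by a path of length at most $2t-1$. This length is odd, since $\mathcal H$ is bipartite. Charge $\nu(v)$ to the middle edge of the path. Some edge $e$ receives charge at least $\nu([N])/(4m)$.

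**Building the lane.** Let $X$ and $Y$ be the unions of the pieces within distance $t-1$, in $\mathcal H-e$, of the two ends of $e$. They are disjoint, since otherwise $e$ would lie on a cycle of length at most $2t-1$. For each $v$ charged to $e$, the edge $x_vy_v$ joins $X$ and $Y$.

Take breadth-first spanning trees of the graphs induced by $X$ and $Y$, rooted in the two end pieces of $e$. Every path from a root has at most $t(4r+1)$ nodes. For each $v$ charged to $e$, take the directed path that descends the tree of $X$, crosses the edge $x_vy_v$, and ascends the tree of $Y$ to its root.

The union of these paths is acyclic, so it is a lane of depth at most $2t(4r+1)$. It contains $x_v$ for every $v$ charged to $e$. ∎

### G. Proof of Lemma 10

Call a CDS *light* if it has at most $z=4N/q$ nodes and weight at most $4/q$. At least $q/2$ of the given sets are light. Put $J=\lceil4m\ln2N\rceil$. Then $3J\le15m\ln2N\le q/2$. We use at most $3J$ light sets, each only once.

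**Covering the nodes.** Initially all nodes are unassigned. Apply Lemma 9 to two unused light sets, with $\nu$ the restriction of $\mu$ to the unassigned nodes. Among the unassigned nodes in or adjacent to the new lane, take a minimal set of weight at least $\nu([N])/(4m)$, and assign it to the lane. By minimality, its weight is at most $1/(4m)+1/m$.

Repeat while unassigned nodes remain. After $J$ repetitions, the unassigned weight would be at most $(1-1/(4m))^J<1/(2N)$. So at most $J$ lanes suffice to assign every node.

**Linking the lanes.** A *string* is a sequence of lanes in which each exit is adjacent to the next entry. Begin with each lane as its own string.

When $j\ge2$ strings remain, take an unused light set and choose in it a neighbor of the final exit of each string. A closed walk around a spanning tree of this set has fewer than $2z$ edges. Two of the chosen neighbors are therefore joined in the set by a path with at most $1+2z/j$ nodes. Reverse one of the two strings and join them through this path, which becomes a new lane.

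When one string remains, close it through a path in one more unused light set. All the links together have $O(J+z\log N)$ nodes.

**Loads and depths.** Attach each node outside all lanes to a neighbor in the lane to which it was assigned. Every lane lies within two light sets, so its load is at most

$$\frac8q+\frac1{4m}+\frac1m\le\frac2m.$$

The depths sum to $O(J(1+z/m)\log N+z\log N)=O((m+z)\log^2N)$. ∎

### H. Upper Bounds in Theorems 1 and 3

**Theorem 1(a).** Let $q$ be the largest number of disjoint CDSs in $\mathcal G$. Censor-Hillel et al. [17] prove that every $\kappa$-connected graph on $N$ nodes has $q=\Omega(\kappa/\log^2N)$.

If $q<30\ln2N$, then $\kappa=O(\log^3N)$. Theorem 2 then gives price at most $N=O(\log^6N)\,N/\kappa^2$.

Otherwise, put

$$\mu_i=\frac12\Big(\frac{a_i}A+\frac1N\Big),\qquad m=\Big\lfloor\min\Big\{\frac1\theta,\frac q{30\ln2N}\Big\}\Big\rfloor.$$

Then $1/(2N)\le\mu_i\le\theta\le1/m$ and $a_i\le2A\mu_i$. Run Algorithm 1 on the ring of Lemma 10, and let a round be one trip around the ring.

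Given the routes taken, the number $K_u$ of visits to a node $u$ on a route is geometric, with mean $2$ and second moment $6$. For $v$ attached to $u$, it follows that

$$n_u=2p_u,\qquad n_v=\frac{p_u\mu_v}{\bar\mu_u},\qquad \frac{a_u}{n_u}\le\frac{A\bar\mu_u}{p_u},\qquad\frac{a_v}{n_v}\le\frac{2A\bar\mu_u}{p_u}.$$

All $n_i$ are positive and every round ends, so the walk is irreducible. The nodes attached to $u$ receive fewer than $K_u$ visits in total. Hence $L$ is at most three times the sum of the depths.

Let $Y_U$ be the contribution to the sum in (5) from lane $U$ and its attached nodes, and let $\Gamma$ be the route taken through $U$. By Minkowski's inequality,

$$\big(\mathbb E[\|Y_U\|^2\mid\text{trajectory}]\big)^{1/2}\le3A\sum_{u\in\Gamma}K_u\frac{\bar\mu_u}{p_u}.$$

Apply Minkowski's inequality again, now conditional on $\Gamma$, and then Lemma 8. This gives $\mathbb E\|Y_U\|^2\le54A^2\bar\mu(U)^2$.

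Each lane is entered once per round, always at its entry. The $Y_U$ are therefore independent, and their sum has mean zero. The loads sum to one and are at most $2/m$, so (5) gives

$$\frac{\mathcal V(P)}{C^*}\le54L\sum_U\bar\mu(U)^2\le\frac{108L}m=O\Big(\Big(1+\frac N{qm}\Big)\log^2N\Big).$$

Substituting $1/m=O(\theta+(\log N)/q)$ and the bound on $q$ yields

$$\frac{\mathcal V(P)}{C^*}=O\Big(\log^2N+\frac{\theta N}\kappa\log^4N+\frac N{\kappa^2}\log^7N\Big).$$

**Theorem 1(b), (c).** Routing every $b_i$ to one fixed node shows that $W\le A\operatorname{diam}\mathcal G$. Menger's theorem gives $\operatorname{diam}\mathcal G\le1+(N-2)/\kappa\le2N/\kappa$. Lemma 7 now gives the bound $(5N/\kappa)^2$.

**Theorem 3.** Let $\mathcal G_s$ have node set $[N]\times[s]$, with two nodes adjacent when their first coordinates are equal or adjacent. A labeled walk is a walk on an induced subgraph of $\mathcal G_s$ with data $\lambda_{il}Z_i$, where $\lambda_{il}=\pi(i,l)\omega(i,l)\ge0$ and $\sum_l\lambda_{il}=1$. Conversely, any such walk and any such $\lambda$ define a labeled walk with the same variance.

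Deleting fewer than $s\kappa$ nodes of $\mathcal G_s$ removes all copies of fewer than $\kappa$ nodes of $\mathcal G$. So $\mathcal G_s$ is $s\kappa$-connected. The choice $\lambda_{il}=1/s$ preserves $C^*$ and makes the data $(\theta/s)$-balanced. Apply the upper bound of Theorem 1(a) to $\mathcal G_s$, and apply Theorem 2(a) when $s=2$. ∎

### I. Lower Bounds in Theorems 1 and 3

We treat $s$ labels directly, applying Lemmas 5 and 6 within $\mathcal G_s$ for arbitrary $\lambda$. The case $s=1$ is Theorem 1(a). It suffices to obtain each of the three terms of $\Phi$ separately.

The *band graph* on a sequence of more than $\kappa$ nodes joins the nodes whose positions differ by at most $\kappa$. It is $\kappa$-connected, because after fewer than $\kappa$ deletions, consecutive survivors are still adjacent.

**The constant term.** On any graph, let $Z_i=\pm1/N$ with equal probability. Then $C^*=1$, and (3) with Cauchy–Schwarz gives $\mathcal V\ge1$. This also covers the parameter ranges excluded in the next two cases, where the corresponding terms are bounded.

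**The term $N/(s\kappa^2)$.** Suppose $\ell=\lfloor N/(8s\kappa^2)\rfloor\ge1$. Take a hub of $\kappa$ nodes, and divide the other nodes into $d=2s\kappa$ arms of at least $2\kappa\ell$ nodes each. For each arm, place a band graph on the hub followed by that arm. The union is $\kappa$-connected, since after fewer than $\kappa$ deletions each band stays connected and some hub node survives.

Let $B_c$ consist of positions $\kappa\ell+1,\dots,2\kappa\ell$ of arm $c$. These nodes are at distance at least $\ell$ from the hub. Put $b_i=(e_c-\mathbf1/d)/N$ on $B_c$ and $b_i=0$ elsewhere. Add symmetric two-point noise so that $a_i=1/N$ at every node. The data are then $(1/N)$-balanced, and $C^*=1$.

The hub has at most $s\kappa$ labeled states. Lemma 5, with $\beta=\kappa\ell/N$, gives

$$\mathcal V\ge2\ell\Big(\frac{s\kappa^2\ell}N\Big)^2\ge\frac N{2048\,s\kappa^2}.$$

**The term $\theta N/(s\kappa)$.** Suppose $\theta N\ge4$. Put $m=\lceil1/(2\theta)\rceil$, so that $m\le1/\theta\le N/4$. In the band graph on $[N]$, let $B_+$ and $B_-$ be the first and last $m$ nodes. Their distance is $\Delta\ge N/(2\kappa)$.

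On $B_\pm$, let $Z_i$ be $0$ or $\pm1/m$ with equal probability. Elsewhere let $Z_i=0$. The data are $\theta$-balanced, and $C^*=2$. Each end has at most $sm$ labeled states, so Lemma 6 gives

$$\frac{\mathcal V}{C^*}\ge\frac\Delta{2sm}\ge\frac{\theta N}{4s\kappa}.$$

**Theorem 1(b), (c).** In the band graph on $[N]$, let $Z_i=1/N$ on the first $\lfloor N/2\rfloor$ nodes and $Z_i=-1/N$ on the last $\lfloor N/2\rfloor$. If $N$ is odd, give the middle node a random sign times $1/N$. All importances are equal, and $A=1$.

The potential $\psi_i=-i/\kappa$ gives

$$W\ge\frac{\lfloor N/2\rfloor\lceil N/2\rceil}{N\kappa}\ge\frac N{5\kappa}.$$

If $N\ge5\kappa$, Lemma 7 gives $\sqrt{\mathcal V(P)}\ge N/(5\kappa)$ for every reversible walk. Otherwise the constant term suffices. For $\kappa=1$ the band graph is a path, on which every walk is reversible. ∎

### J. Proof of Proposition 4

We use the standard Poisson equation argument for adaptive chains [24]. Since $P$ is aperiodic, it has a compact neighborhood of irreducible stochastic matrices that all contract zero-sum row vectors by a factor $\beta<1$ in a suitable norm.

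Let $\tilde P_k=P^{(k)}$ when this matrix is in the neighborhood, and $\tilde P_k=P$ otherwise. Almost surely, $\tilde P_k=P^{(k)}$ for all large $k$. The stationary distribution $\pi^k$ and the centered Poisson solution $h^k$ of $\tilde P_k$ are Lipschitz functions of $\tilde P_k$.

For large $k$,

$$\|p^{(k)}-\pi^k\|\le\beta\|p^{(k-1)}-\pi^{k-1}\|+\|\pi^k-\pi^{k-1}\|.$$

Thus $p^{(k)}-\pi^k\to0$ and $\sum_{k\le T}\|p^{(k)}-\pi^k\|=o(\sqrt T)$. The samples are bounded, so we may replace $p^{(k)}$ by $\pi^k$.

The variables

$$\zeta_k=\frac{Z^{(k)}-b_{i_k}}{\pi^k(i_k)}+h^k(i_k)-(P^{(k)}h^k)(i_{k-1})$$

are bounded martingale differences. Moreover,

$$\frac{Z^{(k)}}{\pi^k(i_k)}-\zeta_k=(P^{(k)}h^k)(i_{k-1})-(\tilde P_kh^k)(i_k).$$

By the variation hypothesis, the sum of these differences telescopes to $o(\sqrt T)$ almost surely.

The martingale strong law shows that every limit point of the empirical distribution of the $i_k$ is invariant under $P$, and hence equals $\pi$. The averaged conditional covariances of the $\zeta_k$ therefore converge to a fixed matrix whose trace is given by (3). The martingale central limit theorem completes the proof. ∎
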